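\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Alg}{M-ETC-Elim}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tU}{\widetilde{U}}

\title{A Short Regret Analysis of Matching Elimination\\
for Heterogeneous Multiplayer Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider multiplayer stochastic bandits in which the mean of an arm depends
on the player, colliding players earn nothing, and there is no communication
channel. Boursier, Kaufmann, Mehrabian and Perchet showed that their algorithm
\Alg{} has regret $O((\ln T)^{1+1/c})$ when run with parameter $c$. For $c=1$
they also obtained $O(\sqrt{T\ln T})$ in the worst case, and $O(\ln T)$ when the
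optimal assignment is unique. We derive all three bounds, with the same
dependence on the gap and on the numbers of players and arms, from one inequality
on the gap of the $s$th matching explored. Communication is handled by counting
its rounds. The only outside result used is Hoeffding's inequality.
\end{abstract}

\section{Introduction}

In a stochastic bandit problem, a player repeatedly pulls one of several arms
with unknown mean rewards. Her \emph{regret} measures what she loses by having to
learn these means. Cognitive radio, where the arms are channels shared by many
devices, leads to a \emph{multiplayer} version: players who pull the same arm
collide and earn nothing, and they must coordinate using only their own
observations. The problem is \emph{heterogeneous} when the mean of an arm can
differ from one player to another.

\citet{got} asked whether logarithmic regret is attainable in the heterogeneous
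problem. \citet{bkmp} answered this for instances with a unique optimal
assignment, using an algorithm called \Alg{}. They also proved a
quasi-logarithmic bound for all instances and a minimax bound. This paper gives a
simpler proof of these results. We show that the gaps of the explored matchings
lie below a single decreasing curve. Summing the curve up to the horizon gives
the minimax bound. Summing it until it falls below the smallest positive gap
gives the other two bounds.

\paragraph{Outline}
Section~\ref{sec:model} states the model and the theorem, and
Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:alg} recalls
the algorithm and Section~\ref{sec:analysis} contains the proof. The appendices
treat the initialization, two refinements, and two examples concerning how the
theorem must be read.

\section{Model and Contributions}\label{sec:model}

There are $M$ players, $K\ge M$ arms and $T\ge2$ rounds. The players know $K$ and
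$T$. If player $m$ is alone on arm $k$ in round $t$, she earns
$Y^m_{k,t}\in[0,1]$, which has mean $\mu^m_k$. The arrays $(Y^m_{k,t})_{m,k}$ are
i.i.d.\ over $t$. Players who share an arm earn $0$. Each player sees only her
own reward and whether she collided.

A \emph{matching} is an injection $\pi:[M]\to[K]$, and its \emph{edges} are the
pairs $(m,\pi(m))$. It has utility $U(\pi)=\sum_m\mu^m_{\pi(m)}$ and \emph{gap}
$\Delta(\pi)=U^\star-U(\pi)$, where $U^\star=\max_\pi U(\pi)$. Let $\Delta$ be
the smallest positive gap, with $\Delta=\infty$ if all matchings are optimal. The
\emph{cost} of a round is $U^\star$ minus the sum of the means of the edges
played without collision. It is at most $M$. The regret $R_T$ is the expected
total cost, which equals $TU^\star$ minus the expected total reward. We write
$\lg=\log_2$.

\paragraph{Contributions}
We give a new proof of the main theorem of \citet{bkmp}. Throughout, the
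constants hidden in $O(\cdot)$ depend only on the parameter $c$ of the algorithm.

\begin{theorem}\label{thm:main}
(a) For every integer $c\ge1$ and all $T\ge2$, \Alg{} has regret
\[
R_T=O\bigg(MK\Big(\frac{M^2\ln T}{\Delta}\Big)^{1+1/c}\bigg)
\ \text{ if }\Delta<\infty,\qquad
R_T=O\big(M^2K(\ln T)^{1+1/c}\big)\ \text{ if }\Delta=\infty.
\]
(b) If $c=1$ and the optimal matching is unique, then
\[
R_T=O\Big(\frac{M^3K\ln T}{\Delta}\Big)\qquad\text{for }\lg T\ge\lg^2K.
\]
(c) If $c=1$, then on every instance
\[
R_T=O\big(M^{3/2}\sqrt{KT\ln T}\big)\qquad\text{for }T\ge M^3K\lg^3K.
\]
\end{theorem}

These are the original rates, except that the original bound for $\Delta=\infty$
has an additional term $M^3K\ln K\sqrt{\ln T}$. Two points in the original
statement have to be made precise.

First, it gives no range of $T$. Its proof of (b) and (c) discards terms that are
of lower order only when $T$ is large in terms of $M$ and $K$, and without some
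such condition both parts are false (Appendix~\ref{app:examples}). Our ranges do
not involve the means. Theorem~\ref{thm:explicit} and Appendix~\ref{app:refine}
need neither range, and they recover all the finite-time bounds of \citet{bkmp}
up to factors depending on $c$.

Second, the elimination threshold must be indexed by the epoch in which the data
were collected, as the good event of the original analysis is. The printed
pseudocode uses the next index. For $c=1$ our proof covers both choices. For
$c\ge2$ the printed choice makes (a) false (Appendix~\ref{app:examples}).

The simplification comes from two steps. For exploration, we index by rounds and
prove the one inequality of Lemma~\ref{lem:round}. For communication, we observe
that a finite $\Delta$ never exceeds $2$, however many players there are
(Lemma~\ref{lem:two}). This lets us charge every communication round the worst
possible cost $M$.

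\section{Related Work}\label{sec:related}

\paragraph{Centralized and Homogeneous Variants}
With a central controller the problem is a combinatorial semi-bandit, for which
regret $O(M^2K\ln(T)/\Delta)$ is attainable \citep{kveton}. Musical chairs
\citep{chairs}, and the ranking procedure and communication by collisions used
below \citep{sic}, were introduced for players with identical means.
\citet{survey} survey the area.

\paragraph{The Heterogeneous Setting}
The closest work is \citet{bkmp}, which contains the only earlier proof of
Theorem~\ref{thm:main} that we know. We keep its initialization and concentration
arguments, and prove them again here. That proof then assigns an elimination
epoch to every suboptimal matching and estimates it for $T$ above a threshold
$T_0(c)$. A convexity lemma compares the random gap explored through each edge
with a fixed gap. Another lemma sums communication costs weighted by the accuracy
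of each epoch. Part (c) has its own accounting, based on the last suboptimal
epoch of each edge and the Cauchy--Schwarz inequality. Our proof of
Theorem~\ref{thm:main} needs none of these steps.

\citet{beacon} later obtained logarithmic regret without uniqueness, and a better
dependence on $M$. Their results concern a different algorithm, BEACON, which
uses batched upper confidence bounds and variable-length messages.

\paragraph{Per-Round Guarantees}
It is standard in the analysis of elimination that the optimum survives and that
all survivors are nearly optimal \citep{evendar}. \citet{dann} derive regret
bounds from the number of rounds whose gap exceeds each given level. \citet{uli}
bound the gap in every round for single-player elimination algorithms, and deduce
both gap-dependent and gap-free regret. Lemma~\ref{lem:round} applies their idea
to \Alg{}, with a clock that runs only during exploration and an exponent that
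absorbs the growth of the epochs.

\section{The \Alg{} Algorithm}\label{sec:alg}

The algorithm in this section is that of \citet{bkmp}. For $p\ge0$, set
\[
L=\ln(2M^2KT^2),\qquad n_p=2^{p^c},\qquad \eps_p=\sqrt{L/(2n_p)}.
\]

\paragraph{Initialization}
The players begin with the procedure of Appendix~\ref{app:init}, where the next
lemma is proved.

\begin{lemma}\label{lem:init}
The initialization lasts at most $K\ln(e^2K^2T)$ rounds. With probability at
least $1-1/(MT)$ it succeeds, meaning that the players learn $M$ and receive
distinct ranks in $[M]$.
\end{lemma}

From now on players are named by rank. Player $1$ is the \emph{leader} and the
others are \emph{followers}.

\paragraph{Communication Phases}
During communication the players sit on the arms of a matching, initially
$\sigma_0(m)=m$. One bit is sent per round. The sender moves to the receiver's
arm for a $1$ and stays in place for a $0$.

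\paragraph{Leader and Follower Algorithms}
The leader keeps a set of candidate edges, initially $[M]\times[K]$, and an
estimate of every mean, initially $0$. Let $\tU_p(\pi)$ be the utility of $\pi$
under her estimates after epoch $p$. Call $\pi$ \emph{plausible in epoch $p$} if
\[
\tU_{p-1}(\pi)\ge\max_{\pi'}\tU_{p-1}(\pi')-\tau_p,
\]
where $\tau_p=4M\eps_{p-1}$. The proof uses only
\begin{equation}\label{eq:tau}
\tfrac{11}{4}M\eps_{p-1}\le\tau_p\le4M\eps_{p-1},
\end{equation}
so for $c=1$ it also covers the printed threshold
$4M\eps_p=2\sqrt2M\eps_{p-1}$. Epoch $p=1,2,\dots$ has four steps.

\begin{enumerate}
\item \emph{Elimination.} For each candidate edge, the leader finds a maximizer
of $\tU_{p-1}$ among the matchings containing it. If this matching is plausible,
she puts it in a set $\cC_p$. Otherwise she eliminates the edge. She also picks
an overall maximizer $\sigma_p$ of $\tU_{p-1}$.
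\item \emph{Announcement.} She sends $|\cC_p|$ to each follower, which fixes the
timetable. She then sends each follower $m$ her arm in every matching of $\cC_p$,
along with $\sigma_p(1)$ and $\sigma_p(m)$. After this, communication uses
$\sigma_p$.
\item \emph{Exploitation or exploration.} If $\cC_p$ has one element, it is
played until the end. Otherwise each of its matchings is played $n_p$ times.
\item \emph{Report.} The new estimate of an edge is its empirical mean in this
exploration phase, or $0$ if it was not played. Followers round their estimates
down to $\lceil(p^c+1)/2\rceil$ binary places, coding $1$ as $0.1\ldots1$, and
send them to the leader.
\end{enumerate}

Since $|\cC_p|\le MK\le K^2$, an announcement takes at most
$(M-1)(MK+4)\lceil\lg K\rceil$ rounds. Using $MK\ge M^2\ge4(M-1)$, we get
\begin{equation}\label{eq:bits}
\text{announcement $p$: at most }M^2K\lceil\lg K\rceil\text{ rounds},\qquad
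\text{report $p$: at most }MKp^c\text{ rounds}.
\end{equation}

\section{Analysis of \Alg{}}\label{sec:analysis}

If $K=1$ there is no regret. If $K>T$, then $R_T\le MT\le M\sqrt{KT}\le MK$,
which implies every part of Theorem~\ref{thm:main}. So assume $2\le K\le T$. Then
$2\le L\le6\ln T$.

For an exponent $a\ge2$, define
\[
A=23M^2L,\qquad
\Gamma=\sup_{p\ge1}\frac{2n_p}{n_{p-1}^{a/2}},\qquad
Z=\Gamma MKA^{a/2}.
\]
The number $\Gamma$ depends only on $a$ and $c$. It is finite whenever $a>2$,
because $p^c-\frac a2(p-1)^c\to-\infty$. It equals $4$ when $c=1$ and $a=2$.

\begin{theorem}\label{thm:explicit}
Let $P=1+(\lg T)^{1/c}$. If $c=1$ and the optimal matching is unique, one may
instead take $P=2+\lg(A/\Delta^2)$. Put
\[
I=2+MK\ln(e^2K^2T),\qquad W=P\big(M^2K\lceil\lg K\rceil+MKP^c\big).
\]
If $\Delta=\infty$, then $R_T\le I+2W$. Otherwise, for every $a\ge2$ with
$\Gamma<\infty$,
\[
R_T\le I+MW+2\min\big\{Z/\Delta^{a-1},\ Z^{1/a}T^{1-1/a}\big\}.
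\]
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:explicit}}

Let $\cG$ be the event that the initialization succeeds and that, in each
completed exploration phase $p$, every edge played has empirical mean within
$\eps_p$ of its true mean. By \citet{hoeffding}, an average of $n$ independent
$[0,1]$-valued variables is more than $\eps$ from its expectation with
probability at most $2e^{-2n\eps^2}$. Given the history before phase $p$, the
schedule of that phase is fixed, and each edge in it receives at least $n_p$
fresh samples. There are $MK$ edges and at most $T$ phases, so $\cG$ fails with
probability at most
\[
\frac1{MT}+MKT\cdot2e^{-L}=\frac2{MT}.
\]
Hence the failure of $\cG$ and the initialization together contribute at most $I$
to $R_T$. The rest of the proof is deterministic and assumes $\cG$.

\begin{lemma}\label{lem:plausible}
Let $\pi^\star$ be an optimal matching. In every epoch $p$, each edge of
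$\pi^\star$ belongs to a matching in $\cC_p$, and every plausible $\pi$ satisfies
$n_{p-1}\Delta(\pi)^2\le A$.
\end{lemma}

\begin{proof}
We show by induction on $p\ge0$ that
\begin{equation}\label{eq:inv}
\Delta(\pi)\le\tU_p(\pi^\star)-\tU_p(\pi)+\tfrac{11}4M\eps_p
\qquad\text{for all matchings }\pi.
\end{equation}
This holds for $p=0$, since $\tU_0=0$ and $\eps_0\ge1$. Suppose it holds up to
$p-1$. Gaps are nonnegative, so by \eqref{eq:tau} the matching $\pi^\star$ is
plausible in epochs $1,\dots,p$. The best estimated matching through any of its
edges is then plausible too. Thus these edges are not eliminated, and they all
appear in $\cC_p$.

The rounding error is at most $(2n_p)^{-1/2}=\eps_p/\sqrt L\le\frac34\eps_p$.
So, if epoch $p$ is completed, $\tU_p(\pi^\star)\ge U^\star-\frac74M\eps_p$. Also
$\tU_p(\pi)\le U(\pi)+M\eps_p$ for every $\pi$, because rounding is downward and
unplayed edges have estimate $0$. Subtracting gives \eqref{eq:inv}.

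Finally, if $\pi$ is plausible in epoch $p$, then \eqref{eq:inv} for $p-1$ gives
$\Delta(\pi)\le\tau_p+\frac{11}4M\eps_{p-1}\le\frac{27}4M\eps_{p-1}$. Square this
and use $\frac12(\frac{27}4)^2<23$.
\end{proof}

If $\cC_p$ has one element, the lemma forces it to be $\pi^\star$, so
exploitation costs nothing. Now number the exploration rounds $1,2,\dots$ across
all epochs, and let $d_s$ be the gap of the matching played in the $s$th one.

\begin{lemma}\label{lem:round}
For every $s$, we have $d_s\le(Z/s)^{1/a}$.
\end{lemma}

\begin{proof}
Let the round lie in epoch $p$. The $n_q$ are distinct powers of two, so
\[
s\le MK(n_1+\dots+n_p)\le2MKn_p\le\Gamma MKn_{p-1}^{a/2}.
\]
Multiply by $d_s^a$ and use $n_{p-1}d_s^2\le A$ to get $s\,d_s^a\le Z$.
\end{proof}

If some $d_s$ is positive, let $N$ be the last such index. Then $d_N\ge\Delta$,
so $N\le\min\{Z/\Delta^a,T\}$. Exploration therefore costs
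\begin{equation}\label{eq:sum}
\sum_{s=1}^Nd_s\le\int_0^N(Z/s)^{1/a}\,ds\le2Z^{1/a}N^{1-1/a}
\le2\min\big\{Z/\Delta^{a-1},\ Z^{1/a}T^{1-1/a}\big\}.
\end{equation}

It remains to count communication rounds. If epoch $p+1\ge2$ begins, then
exploration phase $p$ was completed, so $n_p\le T$ and $|\cC_p|\ge2$. If moreover
the optimum is unique, $\cC_p$ contains a suboptimal matching, and
Lemma~\ref{lem:plausible} gives $n_{p-1}\le A/\Delta^2$. For either choice of $P$
we conclude that at most $P$ epochs begin. By \eqref{eq:bits} there are at most
$W$ communication rounds, each of cost at most $M$.

A communication round differs from playing a matching only in that two players
may lose their rewards. So when $\Delta=\infty$ it costs at most $2$, and
exploration costs nothing. This proves Theorem~\ref{thm:explicit}. \qed

\subsection{Proof of Theorem~\ref{thm:main}(a), General Instances}

\begin{lemma}\label{lem:two}
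If $\Delta<\infty$, then $\Delta\le2$.
\end{lemma}

\begin{proof}
Transform an optimal matching into a suboptimal one by moving the players in turn
to their target arms, swapping with the occupant if there is one. Each step moves
at most two players, so the first suboptimal matching reached has gap at most
$2$.
\end{proof}

Take $P=1+(\lg T)^{1/c}$. Since $K\le T$, we have $I=O(MK\ln T)$ and
$W=O(M^2K(\ln T)^{1+1/c})$, which settles the case $\Delta=\infty$. For finite
$\Delta$, take $a=2+1/c$. Then
\[
R_T=O\bigg(M^3K(\ln T)^{1+1/c}
+\frac{MK(M^2\ln T)^{1+1/(2c)}}{\Delta^{1+1/c}}\bigg).
\]
Both terms are within the claimed bound, the first by Lemma~\ref{lem:two}. \qed

\subsection{Proof of Theorem~\ref{thm:main}(b), Unique Optimum}

Take $a=2$ and $P=2+\lg(A/\Delta^2)$. Then $2Z/\Delta=184M^3KL/\Delta$, and
\[
MW=O\big(M^3K(P+\lg K)^2\big),\qquad
P=O\big(\lg K+\lg L+\lg(2/\Delta)\big).
\]
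As $\lg^2K\le\lg T$ and $\Delta\le2$, each of the last three logarithms is
$O(\sqrt{\ln(T)/\Delta})$. Thus $I+MW=O(M^3K\ln(T)/\Delta)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(c), Worst Case}

Take $a=2$ and $P=1+\lg T$. For finite or infinite $\Delta$,
\[
R_T\le4\sqrt{23}\,M^{3/2}\sqrt{KTL}+O(M^3K\ln^2T).
\]
The first term absorbs the second provided $M^3K\lg^3T=O(T)$. If $T\le K^5$, this
follows from $T\ge M^3K\lg^3K$. Otherwise it follows from $M^3K\le T^{4/5}$. \qed

\section{Conclusion}

The three regret bounds for \Alg{} follow from the inequality
$d_s\le(Z/s)^{1/a}$ and a count of communication rounds. The proof also isolates
the role of $c$. Every $a>2$ is admissible, so on a fixed instance exploration
costs $(\ln T)^{1+o(1)}$ at most, whatever the value of $c$. The exponent $1+1/c$
comes from the number of bits in the followers' reports.

\appendix

\section{The Initialization Procedure and Proof of Lemma~\ref{lem:init}}
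\label{app:init}

The procedure and the argument are taken from \citet{chairs}, \citet{sic} and
\citet{bkmp}.

For $\lceil K\ln(K^2T)\rceil$ rounds, each player pulls uniformly random arms
until she first avoids a collision. That arm becomes her \emph{seat}, and she
keeps pulling it, so seats are distinct. The other players always leave at least
one arm free. Hence the probability that someone ends without a seat is at most
$M(1-1/K)^{K\ln(K^2T)}\le M/(K^2T)\le1/(MT)$.

A further $2K-2$ rounds follow. The player with seat $k$ \emph{waits} there for
$2k-2$ rounds, then \emph{sweeps} the arms $k+1,\dots,K$, one per round, and
spends the remaining rounds on arm $1$. No waiting or sweeping player is ever on
arm $1$. In round $t$ of this stage, a sweeper with seat $j$ is on arm $t-j+2$,
so two sweepers never meet. She reaches each seat $k>j$ in round $j+k-2$, while
its owner is still waiting. Thus a player's collisions while waiting count the
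seats below hers, and her collisions while sweeping count those above. These
counts give her rank and $M$. The total length is at most
$K\ln(K^2T)+2K=K\ln(e^2K^2T)$. \qed

\section{Edgewise Gaps and Lower-Order Terms}\label{app:refine}

The following two refinements of Theorem~\ref{thm:explicit} are not needed for
Theorem~\ref{thm:main}. We again work on $\cG$.

\paragraph{Exploration}
Let $\Delta_e$ be the smallest positive gap of a matching containing the edge
$e$, or $\infty$ if there is none. Charge each matching in $\cC_p$ to one edge
that produced it. An edge is charged at most $n_p$ rounds in epoch $p$. So
Lemma~\ref{lem:round} and \eqref{eq:sum} apply to the rounds charged to $e$, with
$Z/(MK)$ and $\Delta_e$ in place of $Z$ and $\Delta$. Exploration therefore costs
at most
\[
2\Gamma A^{a/2}\sum_e\Delta_e^{1-a},
\]
which is $184M^2L\sum_e1/\Delta_e$ for $c=1$ and $a=2$.

\paragraph{Communication}
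The matching $\sigma_p$ is used for report $p$ and announcement $p+1$, and each
of these rounds costs at most $2+\Delta(\sigma_p)$. For $p\ge1$ it is plausible
in epoch $p$, so $\Delta(\sigma_p)\le\sqrt A\,2^{-(p-1)/2}$. This also holds for
$p=0$, since gaps are at most $M$. By \eqref{eq:bits}, the term $MW$ can be
replaced by
\[
2W+M^2K\lceil\lg K\rceil\sqrt A\sum_{p\ge0}(1+p^c)2^{-(p-1)/2}
=2W+O\big(M^3K\lg(K)\sqrt L\big).
\]

Choose $a$ and $P$ as in the proofs of (a), (b) and (c). Use both refinements for
(a) and (b), and the second for (c). This gives the three finite-time bounds in
Section~5 and Appendices~C and~D of \citet{bkmp}, up to factors depending on $c$
and without the assumption $T\ge T_0(c)$.

\section{Two Examples on the Reading of Theorem~\ref{thm:main}}
\label{app:examples}

\paragraph{Parts (b) and (c) Need a Long Horizon}
Take $M=2$, $c=1$ and deterministic rewards, with $\mu^1_1=\mu^2_2=1$ and all
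other means $0$. For $K\ge3$ the optimum is unique and $\Delta=1$. Let
$K\to\infty$ with $T=\lceil K\ln K\,(\ln\ln K)^{3/2}\rceil$.

In the first $\lfloor\lg L\rfloor$ epochs we have $\eps_{p-1}\ge1$, so nothing is
eliminated. By \eqref{eq:bits}, these epochs and the initialization end within
$O(K\ln K\ln\ln K)=o(T)$ rounds. Each of their announcements contains all $K$ arm
indices, hence $\Omega(K\ln K)$ bits equal to $1$. Every such bit costs $2$, and
no round has negative cost. Thus $R_T=\Omega(K\ln K\ln\ln K)$. With no condition
on $T$, part (b) would give $O(K\ln K)$ and part (c) would give
$O(K\ln K\,(\ln\ln K)^{3/4})$.

\paragraph{The Index of the Threshold Matters for $c\ge2$}
Suppose that $c\ge2$ and that each epoch $q$ uses $\tau_q=4M\eps_q$. Take $M=1$
and $K=2$. Let arm $1$ be Bernoulli with mean $3/4$, and let arm $2$ always pay
$1/2$. Let $p\to\infty$ with $T=\lceil e^{n_p/128}\rceil$.

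Then $L\sim n_p/64$, so $\tau_p\to4/\sqrt{128}<1/2$. Since $n_{p-1}=o(n_p)$, all
earlier thresholds exceed $1$ for large $p$, and both arms are explored in epoch
$p-1$. With probability $4^{-n_{p-1}}=T^{-o(1)}$, arm $1$ pays only zeros in that
epoch. It is then eliminated in epoch $p$, after $o(T)$ rounds. So
$R_T\ge T^{1-o(1)}$ along these horizons, on a fixed instance with $\Delta=1/4$.

\end{document}
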